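# Polynomial Stability Certificates for Every Controllable Driftless Polynomial System

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential dynamic logic (dL) can verify the stability of a switching controller, provided that the controller and its certificate have finite algebraic descriptions. The general stabilization theorems of control theory do not supply such descriptions. This paper proves that they always exist for controllable driftless polynomial systems on $\mathbb R^n$. Every such system has a global control-Lyapunov function that is the minimum of finitely many polynomials. It is globally stabilized by hysteresis switching between polynomial feedback laws, and the multiple Lyapunov function rule of Tan, Mitsch and Platzer proves this. With semialgebraic loop invariants, the result extends to any open semialgebraic safe set around the target, and the controller works from exactly those states that can be safely steered to the target. For polynomial systems with drift that are small-time locally controllable with a bounded number of switches, every compact semialgebraic set of safely steerable states is covered. All controllers and proofs are computable, although no useful size bounds are obtained.

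## 1 Introduction

Wheeled vehicles, trailers and rolling bodies are commonly modeled by *driftless* systems $x'=\sum_{i=1}^m u_ig_i(x)$. Such a system may be controllable and yet admit no continuous stabilizing feedback [9], which is a principal reason to use switching control. Tan, Mitsch and Platzer [30] showed how to verify switching controllers in dL. Their proof rules take polynomial Lyapunov functions as input. For Brockett's integrator, the simplest nonholonomic system, they instead designed special loop invariants by hand. They suggested that loop invariants could also guide controller synthesis.

This raises a completeness question: *if a plant can be stabilized, can it be stabilized by a controller that has a proof?* There are good reasons for doubt. General constructions use infinitely many patches [4, 13, 29]. Optimal value functions need not even be subanalytic [2]. Globally stable polynomial ODEs need not have polynomial Lyapunov functions [3, 19], and their stability is undecidable [28].

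This paper answers the question positively for controllable driftless polynomial plants. The key insight is that these plants can make progress by arbitrarily short maneuvers, whose effects are predicted well enough by Taylor polynomials. Section 3 turns such predictions into loop invariants. Section 4 goes on to obtain polynomial Lyapunov functions. The results are as follows.

- **Polynomial certificates (Theorem 7).** Every controllable driftless polynomial system on $\mathbb R^n$ has a globally stabilizing switching controller with polynomial feedback laws and polynomial Lyapunov functions. The rule $\mathrm{MLF}_G$ of [30] applies unchanged.
- **Exact obstacle avoidance (Theorem 5).** Under the Lie rank condition, $2m$ modes with semialgebraic guards provably stabilize a driftless polynomial system on an entire connected semialgebraic workspace. The workspace may be unbounded, and no clearance from its boundary is assumed.
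- **Drift (Theorem 6).** A polynomial plant that is small-time locally controllable with boundedly many switches is provably stabilizable from every compact semialgebraic set of safely steerable states.

Appendix A contains the proofs. Appendix B shows that Theorem 5 fails without the rank condition, and that its exactness fails with drift.

## 2 Background

Polynomials have rational coefficients. *Semialgebraic* means definable in first-order real arithmetic without real parameters. For a vector field $X$, the Lie derivative of a function $A$ is $XA$ and the flow is $e^{sX}$.

### 2.1 Switching Controllers as Hybrid Programs

A *workspace* is a connected semialgebraic smooth submanifold $\Omega\subseteq\mathbb R^n$, without boundary, that contains the target $0$. Connected open semialgebraic sets are the main example. A *polynomial plant* is an ODE $x'=f(x,p)$ with $f$ polynomial and tangent to $\Omega$. The mode $p$ ranges over a compact semialgebraic set $U$. A controller consists of a semialgebraic domain $Q$ and guard $G$, and gives the hybrid program

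$$
\begin{aligned}
\alpha\equiv{}& p:=*;\ ?(p\in U);\\
&\Big(\big(?\mathit{true}\ \cup\ (q:=*;\ ?G(x,p,q);\ p:=q)\big);\ \ x'=f(x,p)\ \&\ Q(x,p)\Big)^* .
\end{aligned}
$$

Each iteration may switch to a mode permitted by $G$ and then follows the ODE within $Q$. For finite $U$, this is the guarded switching model of [30]. A *trajectory* is a solution generated in this way, with idle iterations ignored. It is *maximal* if it cannot be prolonged in time.

### 2.2 Stability Specifications

Let $R\subseteq\Omega$ be relatively open and semialgebraic, with $0\in R$. Let $\omega:R\to[0,\infty)$ be continuous, proper and semialgebraic. The following formulas express stability, confinement to compact subsets of $R$, and pre-attractivity:

$$
\begin{aligned}
&\forall\varepsilon{>}0\,\exists\delta{>}0\,\forall x{\in}R\ \big(\|x\|<\delta\to[\alpha]\,\|x\|<\varepsilon\big),\\
&\forall\delta{>}0\,\exists\Delta\,\forall x{\in}R\ \big(\omega(x)<\delta\to[\alpha](x\in R\land\omega(x)<\Delta)\big),\\
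&\forall\varepsilon{>}0\,\forall\delta{>}0\,\exists T{\ge}0\,\forall x{\in}R\ \big(\omega(x)<\delta\to[t:=0;\alpha,t'=1](t\ge T\to\|x\|<\varepsilon)\big).
\end{aligned}
$$

For $R=\mathbb R^n$ and $\omega=\|x\|$, the first and third formulas form the specification $\mathrm{UGpAS}(\alpha)$ of [30]. A controller that blocks all motion satisfies these formulas, so synthesis must ask for more.

**Definition 1 (Certified controller).** A controller is *certified on $R$* if:

1. the three formulas are provable in dL for every such $\omega$, and
2. every maximal trajectory from $R$ converges to $0$ and switches only finitely often outside each neighborhood of $0$.

If $f(0,p)=0$ for all $p$, Grönwall's inequality excludes reaching $0$ in finite time. Maximal trajectories then exist for all time and have no Zeno behavior.

### 2.3 Proof Calculus

The calculus includes loop induction and the decidable theory of real arithmetic. It is complete for ODE invariants [25]: *if $I,Q$ are semialgebraic, $f$ is polynomial, and $I\to[x'=f(x)\,\&\,Q]I$ is valid, then this formula is provable.*

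For finite $U$, the derived rule $\mathrm{MLF}_G$ [30] concludes $\mathrm{UGpAS}(\alpha)$ from four premises on polynomials $V_p$, where $f_p=f(\cdot,p)$:

1. $V_p$ is positive definite;
2. $V_p$ is radially unbounded;
3. $f_pV_p$ vanishes at $0$ and is negative at every other point of the closure of $Q(\cdot,p)$;
4. $G(x,p,q)$ implies $V_q\le V_p$.

### 2.4 Driftless Plants

Fields $g_1,\dots,g_m$ satisfy the *rank condition* at $x$ if they and their iterated Lie brackets span $T_x\Omega$. A driftless polynomial system on $\mathbb R^n$ is controllable iff the rank condition holds everywhere. On a connected manifold, the rank condition lets any two points be joined by finitely many arcs of the fields $\pm g_i$. This is the Chow–Rashevskii theorem; see [15] for both facts.

The sets where brackets of length at most $j$ fail to span are cut out by a descending chain of algebraic sets. Hence, if the rank condition holds on $\Omega\setminus\{0\}$, one length bound $\sigma$ works at all these points.

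For each bracket $B$ of length $j$ and each sign, iterated group commutators give a *commutator word* $Y_1,\dots,Y_N$ in the generators and their negatives such that, as formal series of operators,

$$
e^{\tau Y_1}\cdots e^{\tau Y_N}=1\pm\tau^jB+O(\tau^{j+1}).\tag{1}
$$

## 3 Loop Invariants From Look-Ahead

This section identifies the data needed for a certified controller and constructs them from predictions of future motion.

### 3.1 Hysteresis Certificates

The controller keeps its mode until that mode's Lyapunov function meets a threshold $H$. It then switches to a mode of least value.

A *certificate on $R$* consists of a level $c\in(0,\infty]$ and semialgebraic functions $V_p,H,\Lambda$. Here $V_p(x)$ is continuous in $(x,p)$, $H$ is continuous, and $\Lambda$ is positive and lower semicontinuous on $R\setminus\{0\}$. With $V=\min_pV_p$, they must satisfy:

- **(C1)** $V_p(0)=H(0)=0$, and $0<V<H<c$ on $R\setminus\{0\}$. For each $a<c$, the set $\{V\le a\}$ is compact.
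- **(C2)** If $x\ne0$ and $V_p(x)\le H(x)$, the upper right derivative of $V_p$ along $f(\cdot,p)$ at $x$ is at most $-\Lambda(x)$.

**Lemma 2 (Certificates give proofs).** *Given a certificate on $R$, the following controller is certified on $R$:*

$$
\begin{aligned}
Q&\equiv x\in R\land V_p\le H\land(x\ne0\lor f(0,p)=0),\\
G&\equiv x\in R\setminus\{0\}\land q\in U\land V_p\ge H\land V_q=V.
\end{aligned}
$$

### 3.2 Plans and Predictors

Let $W$ be a proper positive definite function on $\Omega$, and slow the plant down to $Y_p=(1+W)^{-M}f(\cdot,p)$. Fix integers $N,\Theta\ge1$ and $d\ge2$.

A *plan* consists of modes $v\in U^N$ and durations $\theta\in[0,\infty)^N$ with $|\theta|:=\sum_i\theta_i\le\Theta$. Its endpoint is

$$\Phi(x,\theta,v)=e^{\theta_NY_{v_N}}\circ\dots\circ e^{\theta_1Y_{v_1}}(x).$$

Let $\Gamma_i$ be the set of such durations with $\theta_1=\dots=\theta_{i-1}=0$. Executing leg $i$ moves $x$ along $Y_{v_i}$ while $\theta_i$ counts down, so $W\circ\Phi$ stays constant.

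A *predictor* with rational tolerance $\eta>0$ is a semialgebraic $C^1$ function $P$ that almost has this property:

$$
P(x,0,v)=W(x),\qquad \big|(Y_{v_i}-\partial_{\theta_i})P\big|\le\eta|\theta|^{d-1}\quad\text{for }\theta\in\Gamma_i.\tag{2}
$$

Integrating (2) along the plan gives

$$
|P-W\circ\Phi|\le\eta|\theta|^d/d.\tag{3}
$$

**Lemma 3 (Predictors exist).** *For every polynomial plant on a workspace and every $d\ge2$, there are an integer $M\ge0$ and a proper semialgebraic $C^{d+1}$ function $W\ge\|x\|^2$, with $W=O(\|x\|^2)$ at $0$, such that $Y_pW$ is bounded and predictors exist for all $N,\Theta,\eta$.*

The Lyapunov functions add a charge for the remaining duration to the prediction. The charge drops whenever a finished leg is discarded, and this drop creates the hysteresis gap:

$$
\begin{aligned}
F_i(x,\theta,v)&=P(x,\theta,v)+(N+1-i)\,\eta|\theta|^d &&(\theta\in\Gamma_i),\\
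V_p(x)&=\min\{F_i(x,\theta,v): v_i=p\},\\
V^\sharp(x)&=\min\{F_i(x,\theta,v):\theta_i=0\}.
\end{aligned}\tag{4}
$$

Both minima range over $1\le i\le N$, $\theta\in\Gamma_i$ and $v\in U^N$. By (3), every plan satisfies

$$
V(x)\le W(\Phi(x,\theta,v))+(N+1)\eta|\theta|^d.\tag{5}
$$

**Lemma 4 (Look-ahead certificate).** *Let $c$ be a positive rational or $\infty$. If $V<W$ wherever $0<W<c$, then the functions $V_p$ and $H=\frac12\big(V+\min(V^\sharp,c)\big)$ belong to a certificate on $R=\{V<c\}$.*

### 3.3 Complete Synthesis

It remains to find plans that improve $W$ by more than their charge. For driftless plants, a commutator maneuver gains order $\tau^j$ and is charged only order $\tau^d$.

**Theorem 5 (Exact synthesis).** *Let $g_1,\dots,g_m$ be polynomial fields tangent to a workspace $\Omega$ that satisfy the rank condition on $\Omega\setminus\{0\}$. One can compute a controller with the $2m$ modes $x'=\pm\|x\|^2g_i(x)$ that is certified on all of $\Omega$.*

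In particular, take a controllable driftless polynomial system on $\mathbb R^n$ and an open semialgebraic safe set containing $0$. Let $\Omega$ be the connected component of $0$ in that set, which is computable. No continuous path from outside $\Omega$ converges to $0$ safely. The certified controller therefore succeeds from exactly those states from which any control strategy succeeds.

With drift, short maneuvers are needed only near the target. Call a plant *locally controllable with bounded switching* if there is $N_0$ with the following property. For every $T>0$, all states of $\Omega$ sufficiently near $0$ can be steered to $0$ in time at most $T$ by an input with at most $N_0$ constant pieces. This is stronger than small-time local controllability [16].

**Theorem 6 (Synthesis with drift).** *Let a polynomial plant on $\Omega$ be locally controllable with bounded switching. Let $K$ be a compact semialgebraic set of states, each of which can be steered to $0$ within $\Omega$ by a piecewise constant input. One can compute a region $R$ with $K\subseteq R\subseteq\Omega$ and a controller certified on $R$.*

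In Theorem 6, trajectories may arrive at $0$ in finite time, and switches may accumulate at that arrival.

## 4 Polynomial Lyapunov Functions

The functions (4) are semialgebraic, whereas $\mathrm{MLF}_G$ asks for polynomials. Weierstrass approximation alone cannot bridge this gap, because it gives no adequate error control near the origin or near infinity.

Write $\nabla_gA=(g_1A,\dots,g_mA)$, and say that $A$ *stalls* at $x$ if $\nabla_gA(x)=0$. A member of a finite family of functions is *active* at $x$ if it attains the family's minimum there. The family is *regular* at $x$ if no active member stalls there. It is *admissible* if its members are positive definite, radially unbounded polynomials.

**Theorem 7 (Polynomial certificates).** *For every controllable driftless polynomial system on $\mathbb R^n$, one can compute an admissible family $V_1,\dots,V_k$ that is regular at every $x\ne0$. Let mode $p$ apply the feedback $u=-\nabla_gV_p$, and put*

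$$
V=\min_pV_p,\qquad \mu=\min_p\big(\|\nabla_gV_p\|^2+V_p-V\big),\qquad H=V+\mu/2.
$$

*The controller of Lemma 2 is then certified on $\mathbb R^n$ and satisfies all premises of $\mathrm{MLF}_G$.*

The proof joins three families. Section 3 supplies one for a compact annulus. The other two come from the following lemmas, both under the hypothesis of Theorem 7.

*Near the origin.* Each leg of a commutator maneuver receives its own function. That function can stall only on the hypersurface where its leg ends, and there the next leg's function is smaller.

**Lemma 8 (Origin).** *Some admissible family is regular on a punctured neighborhood of $0$.*

*Near infinity.* Maneuvers must now shrink as $\|x\|$ grows, so their functions have denominators. The remedy is to move the stalling points close to a hypersurface of the form $\|x\|^{2M}Dh=1$. Near this hypersurface, the required denominators have approximate *polynomial* inverses.

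**Lemma 9 (Infinity).** *Some admissible family is regular outside a ball.*

## 5 Case Studies

### 5.1 Brockett's Nonholonomic Integrator

For $x'=u,\ y'=v,\ z'=xv-yu$, a single polynomial cannot suffice [5, 9]. Two quartics do. With $\varrho^2=x^2+y^2$, let

$$
V_\pm=(\varrho^2-z^2)^2+z^2+z^4\pm xz^3/2 .
$$

Their quartic parts are positive definite, because $(t^2-1)^2+1>t/2$ for $t\ge0$.

Suppose $V_+$ is active and stalls at a nonzero point, so $xz^3\le0$. Its controlled gradient is

$$\nabla_gV_+=4(\varrho^2-z^2)(x,y)+(z^3/2,0)+\partial_zV_+\cdot(-y,x).$$

This is nonzero if $\varrho=0$ or $z=0$. Otherwise, its product with $(x,y)$ gives $0\le\varrho^2-z^2\le z^2/8$. Its product with $(-y,x)$ then gives $|\partial_zV_+|\le z^2/2$. However,

$$|\partial_zV_+|=\big|2z+4z^3-4z(\varrho^2-z^2)+\tfrac32xz^2\big|\ge2|z|+|z|^3>z^2/2,$$

a contradiction. The case of $V_-$ is symmetric. Thus this plant has a global controller that needs only the standard rule $\mathrm{MLF}_G$.

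### 5.2 Singular Plants and Vehicles

The Martinet system $x'=u,\ y'=v,\ z'=y^2u/2$ has a sub-Riemannian distance that is not subanalytic [2]. Its optimal value function therefore cannot be written in real arithmetic. Theorem 7 nevertheless gives it a polynomial certificate.

The unicycle and the standard car with trailers become polynomial when angles are represented by their sines and cosines. After translating the target to $0$, its component of the free space among closed semialgebraic obstacles is a workspace. Theorem 5 applies to that whole component.

## 6 Related Work

*Stabilization.* Sussmann [29] constructs piecewise analytic feedback for controllable analytic systems. Asymptotic controllability yields sampled feedback [11], patchy feedback [4], semiconcave control-Lyapunov functions [27], and locally finite families of smooth ones [13]. Driftless systems also admit smooth time-periodic feedback [12] and, under further hypotheses, nearly optimal hybrid feedback [26]. These results give no finite algebraic description. Finite switching designs are known for particular nonholonomic plants [14], and minima of quadratics give a converse theorem for switched linear systems [20]. Theorem 7 appears to be the first polynomial converse theorem that covers all controllable driftless polynomial plants.

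*Techniques.* Steering by commutators is classical [17]. Motta and Rampazzo [23] use brackets to weaken the Lyapunov decrease condition, which is the closest antecedent of the descent step in Theorem 5. Lemma 4 combines the value function argument of predictive control [22] with switching costs [10]. The hysteresis logic follows synergistic control [21], and the loop invariants for Lemma 2 are those of [30]. The reduction of open-loop nonholonomic motion planning to connectivity is well known [18]. Theorem 5 obtains a single feedback controller and a formal proof for the same region.

*Completeness.* Besides ODE invariance [25], dL has completeness results for robust safety [24] and robust reachability [1]. Those concern a given system. Here the freedom to choose the controller yields exact results on noncompact state spaces.

## 7 Conclusion

For controllable driftless polynomial systems, demanding a formal proof does not restrict what can be stabilized. Polynomial Lyapunov functions suffice on $\mathbb R^n$, and semialgebraic loop invariants suffice within open semialgebraic safe sets. The procedures given here terminate by enumeration and have not been implemented. Useful bounds on degrees and on the number of polynomials remain open.

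## A Proofs

The following standard facts [7, 8] are called the *Łojasiewicz bounds*. A positive semialgebraic function of one variable is asymptotic to a constant times a rational power, both at $0^+$ and at $\infty$. The same holds at $0^+$ for bounded subanalytic functions. Applied to extrema over compact level or sublevel sets, these facts give all the polynomial upper and lower bounds used below. Auxiliary notation is local to each proof.

### Proof of Lemma 2

Put $\bar V=\min(V_p,H)$, so that $V\le\bar V\le H$. A switch lowers $\bar V$ from $H$ to $V$. During a flow within $Q$, either the state rests at $0$, or $\bar V=V_p$ has upper right derivative at most $-\Lambda$.

*Provability.* Let $S(a,b,\lambda)$ be the arithmetic formula stating that $b,\lambda>0$ and that $\Lambda\ge\lambda$ on $\{V\le a,\ H\ge b\}$. Switches and flows preserve both

$$
\begin{aligned}
\mathit{Inv}_s&\equiv p\in U\land x\in R\land\bar V<a,\\
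\mathit{Inv}_a&\equiv\mathit{Inv}_s\land S(a,b,\lambda)\land(\bar V\ge b\to\bar V<a-\lambda t).
\end{aligned}
$$

These formulas are semialgebraic. Their preservation is provable by [25] for flows and by real arithmetic for switches. Loop induction applies with the following witnesses, whose existence is a true, hence provable, statement of real arithmetic.

- For stability, choose $a>0$ with $\{V<a\}\subseteq\{\|x\|<\varepsilon\}$. Then choose $\delta$ such that $H<a$ for $\|x\|<\delta$.
- For confinement, choose $a<c$ above the values of $H$ on the compact set $\{\omega\le\delta\}$. The function $\omega$ is bounded on $\{V\le a\}$.
- For pre-attractivity, choose $a$ in the same way, and $b>0$ with $\{V<b\}\subseteq\{\|x\|<\varepsilon\}$. A suitable $\lambda$ exists because $\{V\le a,H\ge b\}$ is compact and avoids $0$. Take $T=a/\lambda$.

*Convergence.* At $x\ne0$, either $V_p<H$ and the state can flow for positive time, or a switch to such a mode is enabled. Between consecutive switches, $V_p-H$ rises from $V-H$ to $0$. On a compact subset of $R\setminus\{0\}$, uniform continuity and bounded speed give a positive lower bound on the time this takes.

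While $\bar V\ge b>0$, a trajectory stays in such a compact set and $\bar V$ decreases at a fixed rate. This phase therefore has finite duration and finitely many switches, and a maximal trajectory cannot end in it. Hence $\bar V\to0$ and $x\to0$. ∎

### Proof of Lemma 3

*The function $W$.* The set $Z=\overline\Omega\setminus\Omega$ is closed and semialgebraic. It can therefore be written as $\bigcup_i\bigcap_j\{h_{ij}\ge0\}$, where the $h_{ij}$ are polynomials with real algebraic coefficients [8]. Put

$$\zeta_0=\prod_i\sum_j\max(0,-h_{ij})^{d+2},\qquad \zeta=\frac{\zeta_0}{1+\zeta_0},\qquad W=\frac{\|x\|^2}{\zeta},$$

with $\zeta=1$ if $Z$ is empty. Then $W$ is $C^{d+1}$ and proper on $\Omega$, and has the stated bounds.

Every continuous semialgebraic function on $\Omega\times U^d$ is bounded by a constant times a power of $1+W$. By the product rule, for large $M$ all iterated derivatives of $W$ of orders $1,\dots,d$ along the $Y_p$ tend uniformly to $0$ as $W\to\infty$. In particular $|Y_pW|\le B$ for some constant $B$, so the $Y_p$ are complete on $\Omega$.

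*Taylor prediction.* Write $Y_i=Y_{v_i}$, $Y^\gamma=Y_1^{\gamma_1}\cdots Y_N^{\gamma_N}$, and

$$T=\sum_{|\gamma|<d}\frac{\theta^\gamma}{\gamma!}Y^\gamma W .$$

On $\Gamma_i$, only terms with $\gamma_1=\dots=\gamma_{i-1}=0$ contribute. Telescoping gives

$$
(Y_i-\partial_{\theta_i})T=\sum_{|\gamma|=d-1}\frac{\theta^\gamma}{\gamma!}Y_iY^\gamma W .\tag{6}
$$

Integrating (6) along the plan shows that $T$ is the Taylor polynomial of $W\circ\Phi$ in $\theta$. Its remainder is at most $|\theta|^d$ times the largest order-$d$ derivative along the plan.

A plan changes $W$ by at most $B\Theta$. So for every $\epsilon>0$ there is an integer $C$ such that, on $\{W\ge C\}$, expression (6) is bounded by $\epsilon|\theta|^{d-1}$ and the remainder is bounded by $\epsilon|\theta|^d$.

*The compact part.* Taylor's integral formula gives $W\circ\Phi-T=\sum_{|\gamma|=d}\theta^\gamma R_\gamma$. Each $R_\gamma$ is $C^1$ in $(x,\theta)$ and, with its first derivatives, continuous in $v$. On $\{W\le C+1\}$, approximate $R_\gamma$ by a polynomial $\tilde R_\gamma(x,\theta,v)$, in the $C^1$ norm in $(x,\theta)$ and uniformly in $v$.

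Let $\chi$ be the $C^1$ cubic step from $1$ on $(-\infty,0]$ to $0$ on $[1,\infty)$, evaluated at $W-C$. Define

$$
P=T+\chi\sum_\gamma\theta^\gamma\tilde R_\gamma
=\chi\,(W\circ\Phi)+(1-\chi)T+\chi\sum_\gamma\theta^\gamma(\tilde R_\gamma-R_\gamma).
$$

The first expression is semialgebraic. Apply $Y_i-\partial_{\theta_i}$ to the second, noting that this operator annihilates $W\circ\Phi$ on $\Gamma_i$. The first two terms contribute at most $\epsilon(1+2B\Theta)|\theta|^{d-1}$. The last contributes an arbitrarily small multiple of $|\theta|^{d-1}$. Choosing $\epsilon$ first and the approximations second gives (2). ∎

### Proof of Lemma 4

The minima in (4) are taken over compact semialgebraic sets, so they are continuous and semialgebraic. By (3), $F_i\ge W\circ\Phi+\eta|\theta|^d/2$. Together with the plan $\theta=0$, this shows that $V_p$ and $V^\sharp$ are positive definite and that $W-B\Theta\le V\le W$. Hence sublevel sets of $V$ are compact.

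Let $x\in R\setminus\{0\}$. Then $V(x)<W(x)$, by hypothesis if $W(x)<c$ and trivially otherwise. Consider $(i,\theta,v)$ with $\theta_i=0$. If $\theta=0$, its value is $W(x)$. Otherwise $i<N$, $\theta\in\Gamma_{i+1}$, and $F_{i+1}<F_i$. In both cases its value exceeds $V(x)$. Thus $V<H<V^\sharp$ at $x$, and (C1) follows.

If $V_p(x)\le H(x)$, a plan attaining $V_p(x)$ must have $\theta_i>0$. For small $s>0$,

$$V_p(e^{sY_p}x)\le F_i(e^{sY_p}x,\theta-se_i,v),$$

with equality at $s=0$. The derivative of the right side at $s=0$ is

$$
(Y_p-\partial_{\theta_i})F_i\le(1-d)\,\eta|\theta|^{d-1}\le-\eta|\theta|^{d-1}.\tag{7}
$$

The field $f(\cdot,p)$ traverses the same orbit at least as fast as $Y_p$. So (C2) holds with

$$\Lambda(x)=\min\{\eta|\theta|^{d-1}:F_i(x,\theta,v)\le H(x)\}.$$

This function is semialgebraic. By compactness, it is positive and lower semicontinuous on $R\setminus\{0\}$. ∎

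### Proof of Theorem 5

Apply Lemma 3 to the $2m$ modes with $d=\sigma+1$. Away from $0$, the $Y_p$ are positive multiples of the $\pm g_i$. Their brackets of length at most $\sigma$ therefore span the tangent space.

If $x\ne0$ and $dW(x)\ne0$, some such bracket $B$, of length $j$, has $BW(x)\ne0$. By (1) and (6), a commutator plan with leg durations $\tau$ lowers $W$ by $|BW(x)|\tau^j+O(\tau^{j+1})$. Its charge in (5) is $O(\tau^{\sigma+1})$. Hence $V(x)<W(x)$ for every $\eta$, once $N$ accommodates the finitely many commutator words.

A semialgebraic $C^1$ function has finitely many critical values. So the nonzero critical points of $W$ form a compact subset of $\Omega\setminus\{0\}$. Every component of $\Omega\setminus\{0\}$ accumulates at $0$. By Chow–Rashevskii, each of these critical points has a plan that lowers $W$. By compactness, finitely many plans suffice and their gains have a positive lower bound. Choose $N,\Theta$ to include these plans, and then $\eta$ small. Now $V<W$ on $\Omega\setminus\{0\}$, and Lemmas 4 and 2 apply with $c=\infty$.

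For computability, note that Lemma 4 uses only the following: $W$ is $C^1$, proper and positive definite; $Y_pW$ is bounded; $P$ is $C^1$ and satisfies (2); and $V<W$. The functions constructed above extend to semialgebraic $C^1$ functions for $x\in\mathbb R^n\setminus Z$, so these conditions are sentences of real arithmetic. Enumerate the data until they hold. The dL proofs can then be found by enumeration as well. ∎

### Proof of Theorem 6

Near $0$, let $\tau(x)$ be the least time needed to reach $0$ with $N_0$ constant pieces. For short times, the endpoint is analytic in the state, the durations and the modes. Hence $\sup\{\tau(x):x\in\Omega,\ \|x\|\le r\}$ is subanalytic in small $r$. It tends to $0$ by hypothesis, so $\tau(x)\le\|x\|^\gamma$ near $0$ for some $\gamma>0$.

Apply Lemma 3 with $\gamma d>2$. Near $0$, slowing the plant changes durations by a bounded factor. Thus there is a rational $c>0$ such that every $x$ with $0<W(x)<c$ has an $N_0$-leg plan with $\Phi=0$, $|\theta|\le1$ and $|\theta|^d<W(x)$.

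By compactness, finitely many plans take all points of $K$ into $\{W<c/2\}$. Choose $N\ge N_0$ and $\Theta$ to include them. Then choose $\eta$ with $(N+1)\eta\le1$ and $(N+1)\eta\Theta^d<c/2$. By (5), $V<W$ on $\{0<W<c\}$ and $V<c$ on $K$. Lemmas 4 and 2 apply. Enumeration works as before, with the additional test $K\subseteq\{V<c\}$. ∎

### Proof of Lemma 8

Some generator is nonzero at $0$, say $g_1$. Choose analytic flow-box coordinates in which $g_1=\partial_1$. Let $Z$ be the hyperplane on which the first coordinate vanishes, and let $\rho$ be the squared norm in these coordinates. Then $\rho$ stalls only on $Z$. Adding rational multiples of $g_1$ to the other generators makes them all transverse to $Z$ at $0$, without changing where any function stalls.

Take a commutator word $Y_1,\dots,Y_N$ for a signed bracket of length $j\le\sigma$. For $z\in Z$, put $\tau=\|z\|^2$ and

$$\psi_i(z)=e^{\tau Y_i}\circ\dots\circ e^{\tau Y_1}(z)=z+O(\|z\|^2).$$

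The image $Z_i$ of $\psi_i$ is an analytic hypersurface tangent to $Z$ at $0$. By the implicit function theorem, there is an analytic $s_i$ near $0$ with $s_i(0)=0$ and $\pi_i(x):=e^{s_i(x)Y_i}x\in Z_i$. It satisfies $Y_is_i=-1$, and $\pi_i$ is constant along $Y_i$. Define

$$
A_{N+1}=\rho,\qquad A_i=(A_{i+1}+\rho^{\sigma+1})\circ\pi_i+s_i^{2\sigma+2}.
$$

These functions are analytic and positive definite. Since $Y_iA_i=-(2\sigma+2)s_i^{2\sigma+1}$, the function $A_i$ stalls only on $Z_i$. On $Z_i\setminus\{0\}$ it exceeds $A_{i+1}$.

For $z\in Z$, unwinding the recursion gives $A_1(z)=\rho(\psi_N(z))+O(\|z\|^{2\sigma+2})$. The rank condition at $0$ gives $\gamma>0$ such that every small $z$ has a signed bracket $B$ with $2z\cdot B(z)\le-\gamma\|z\|$. For its word, (1) yields

$$
\rho(\psi_N(z))\le\rho(z)-\gamma\|z\|^{2j+1}+O(\|z\|^{2j+2}).
$$

Hence $A_1(z)<\rho(z)$ for small $z\ne0$. The family of all the $A_i$, over all words, is therefore regular near $0$, except at $0$.

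Return to the original coordinates, and let $A$ be the minimum of the family. By the Łojasiewicz bounds, each $A_i$ and each $\|\nabla_gA_i\|+A_i-A$ is at least a fixed power of $\|x\|$ near $0$. So local positivity and regularity survive replacing the members by Taylor polynomials of high degree. Their coefficients are rational, because flows, compositions and implicit functions preserve rational Taylor coefficients at $0$. Finally, add $C\|x\|^{2k}$ to each member, with $2k$ above the Taylor degree and $C$ large. This makes the family admissible and preserves regularity near $0$. ∎

### Proof of Lemma 9

Put $\rho=\|x\|^2$. All assertions are made outside a sufficiently large ball, which may be enlarged finitely often. Implied constants may depend on all parameters. The letter $b$ denotes exponents, possibly different at each occurrence, that do **not** depend on the parameter currently being chosen.

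The construction maintains a finite family of radially unbounded polynomials. It contains a power $W$ of $\rho$, and no other member is both active and stalling at any point. Initially the family is $\{\rho\}$. Raising all members to a common power preserves these properties.

**Claim.** *Let $X$ be a generator, $h$ a polynomial, and $D=Xh$. Let $C$ be a closed semialgebraic set on which $X\rho=h=0$ and $D\ne0$. After raising it to a power, the family can be enlarged so that $W$ is inactive on $C$.*

*Step 1: Moving the stalling points.* Choose an integer $\beta$ with $\rho^\beta D^2\ge3$ on $C$, and put

$$\phi=\rho^\beta D^2-1-\rho^e(X\rho)^2 .$$

Then $\phi\ge2$ on $C$. On $\{\phi\ge0\}$, both $D^2\ge\rho^{-\beta}$ and $(X\rho)^2\le\rho^{\beta-e}D^2$ hold.

Let $\mathcal E=\sum x_i\partial_i$ and $\chi=|\mathcal Eh/D|+1$. Choose the integer $e$ so large that $\chi|X\rho|\le1$ on $\{\phi\ge0\}$. Raise the family to a power so that $W\ge2|\phi|$, and so that $W>|\mathcal E\phi|+\chi|X\phi|$ on $\{\phi\ge0\}$.

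For a large integer $M$, add the polynomial

$$
\hat W=W+r^2-\phi,\qquad r=\rho^MDh-1 .
$$

It satisfies $\hat W\ge W/2$, and $\hat W<W$ on $C$. It remains to make $\hat W$ inactive on the closed set

$$S=\{\hat W\le W,\ \nabla_g\hat W=0\}.$$

On $S$, the inequality $r^2\le\phi$ gives $h=O(\rho^{b-M})$. Consequently

$$
dr=\rho^MD\,\big(dh+O(\rho^{b-M})\big).\tag{8}
$$

The equation $X(W-\phi)+2rXr=0$ now gives $r=O(\rho^{b-M})$ on $S$.

The vector $\xi=\mathcal E-(\mathcal Er/Xr)X$ annihilates $r$. By (8), $|\mathcal Er/Xr|\le\chi$ for large $M$. Hence $\xi\rho\ge2\rho-1$, and so $\xi W\ge W>|\xi\phi|$. Therefore $d\hat W\ne0$ on $S$.

Put $X_0=X$ and $X_i=X+Dg_i-(g_ih)X$ for $1\le i\le m$. All these fields satisfy $X_ih=D$. Where $D\ne0$, they generate the same module of vector fields as the $g_i$. Put $\kappa=X\hat W$, which vanishes on $S$. For large $M$, on $S$,

$$
X_i\kappa=2(X_ir)(Xr)+2rX_iXr+X_iX(W-\phi)=2\rho^{2M}D^4\big(1+O(\rho^{-2})\big).
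$$

Since $(\rho^MDh)^4=(1+r)^4$, the polynomial $J=\rho^{2M-2}h^4/2$ satisfies

$$
J\rho^2X_i\kappa=1+O(\rho^{-2})\quad\text{on }S.\tag{9}
$$

This is the approximate polynomial inverse. Fix $M$.

*Step 2: Short maneuvers.* For a large integer $a$, define

$$
E_i=\rho^2X_i\kappa+a\rho\kappa X_i\rho,\qquad \psi_i=1-JE_i,\qquad Y_i=\rho^{2-a}X_i/E_i .
$$

Then $Y_i(\rho^a\kappa)=1$. The degrees of $E_i$ and $\psi_i$ are bounded independently of $a$. By (9), $\psi_i=O(\rho^{-2})$ on $S$.

Where $|\psi_i|\le\frac12$, one has $|E_i|\ge\rho^{-b}$. For a polynomial $A$, induction gives $Y_i^lA=\rho^{-al}P_l/E_i^{2l}$ with $P_l$ a polynomial of degree at most $\deg A+bl$. On that set, therefore,

$$
Y_i^lA=O\big(\rho^{\deg A+(b-a)l}\big),\tag{10}
$$

where $b$ is independent of $A$, $l$ and $a$. Mixed derivatives obey the same bound where all $|\psi_i|\le\frac12$.

Take $a\ge b+3$ so large that $Y_i(\rho\psi_i)=O(\rho^{-2})$ on that set. Also require that flowing along $\pm Y_i$ for time at most $\rho$, from a point with $|\psi_i|\le\frac14$, changes $x$ and every $\psi_j$ by $O(\rho^{-2})$. Both follow from (10), applied to polynomials of fixed degree.

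By the Leibniz rule, each bracket of the $X_i$ of length at most $\sigma$ is a linear combination of fields $\rho^{aj}B$, where $B$ is a bracket of the $Y_i$ of length $j\le\sigma$. The coefficients are fixed polynomials in $a$, $x$, $1/\rho$ and the $1/E_i$. They are thus $O(\rho^b)$ on $S$.

On $S$, the brackets of the $X_i$ span $\mathbb R^n$ and $d\hat W\ne0$. By the Łojasiewicz bounds, each $x\in S$ therefore has such a $B$ with $|B\hat W(x)|\ge\rho^{-b-aj}$.

Follow the commutator word of $B$ with unit leg durations and the appropriate sign, through points $x=x_0,x_1,\dots,x_N$. By (1), (6) and (10), the Taylor remainder is $O(\rho^{b-a(j+1)})$. So, for a fixed large $a$ and some exponent $\gamma$,

$$
\hat W(x_N)\le\hat W(x)-\rho(x)^{-\gamma}.
$$

Raise the whole family to a power $L$, keeping $\kappa$, $E_i$, $\psi_i$ and $Y_i$ unchanged. Since $\hat W\ge\rho/2$, a large $L$ gives

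$$
\hat W^L(x_N)+5N<\hat W^L(x)\qquad(x\in S).\tag{11}
$$

*Step 3: One polynomial per leg.* Fix a commutator word and one of its legs, with field $Y=\pm Y_i$. Write $E=E_i$ and $\psi=\psi_i$. On maneuvers from $S$, this leg ends at a fixed integer value $c$ of $\rho^a\kappa$. The polynomial $s=\pm(c-\rho^a\kappa)$ satisfies $Ys=-1$ and equals $1$ at the start of the leg. Put

$$\mathcal N=\{\rho\psi^2\le1,\ |s|\le\rho\},\qquad \pi(x)=e^{s(x)Y}x\quad(x\in\mathcal N).$$

Suppose the polynomial $A'$ for the next leg is given, with $A'=\hat W^L$ after the last leg. Let $\nu=\deg A'$, and define $\Xi_0$ by

$$
A'+s\,\Xi_0=\sum_{l=0}^{K}\frac{s^l}{l!}Y^lA' .
$$

The derivative of this sum along $Y$ telescopes to $s^KY^{K+1}A'/K!$. By (10) and Taylor's theorem, for large $K$ the choice $\Xi=\Xi_0$ satisfies, on $\mathcal N$,

$$
\Xi=O(\rho^\nu),\qquad Y(A'+s\Xi)=O(\rho^{-\nu-1}),\qquad A'+s\Xi=A'\circ\pi+o(1).\tag{12}
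$$

Since $\rho$ divides $E$, the function $\Xi_0$ is a polynomial in $x$ and $1/E$. Replace $1/E$ by the polynomial

$$J(1+\psi+\dots+\psi^{K'-1})=(1-\psi^{K'})/E .$$

On $\mathcal N$ one has $|\psi|\le\rho^{-1/2}$. For large $K'$, the resulting error and its gradient are therefore smaller than any prescribed power of $1/\rho$. This gives a *polynomial* $\Xi$ satisfying (12).

Choose $k\ge1$ with $\rho^k\ge\Xi^2$, and define

$$
A=A'+1+s\,\Xi+ws^2,\qquad w=1+s^{2k}+(\rho\psi)^{2k}.
$$

This polynomial has three properties.

(a) *Wherever $A$ stalls, $A>A'$.* Outside $\mathcal N$, one has $w\ge\rho^k\ge\Xi^2$. Thus $s\Xi+ws^2\ge-\frac14$ and $A>A'$. Inside $\mathcal N$,

$$Y(ws^2)=-2sw-2ks^{2k+1}+2ks^2(\rho\psi)^{2k-1}Y(\rho\psi).$$

The first two terms have the same sign, and the last is $O(|s|w/\rho)$. Hence $|Y(ws^2)|\ge|s|$. At a stalling point $YA=0$, so (12) gives $s=O(\rho^{-\nu-1})$. Then $s\Xi=o(1)$, and again $A>A'$.

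(b) *$A$ is radially unbounded if $A'$ is.* Indeed, $A\ge A'$ outside $\mathcal N$. Inside it, $A\ge A'\circ\pi$ and $\|\pi(x)-x\|\le1$.

(c) *At the start of this leg of a maneuver from $S$, $A\le A'\circ\pi+5$.* At that point $s=1$ and $|\rho\psi|\le1$, so $w\le3$. Apply (12).

Add these polynomials to the family for every leg of every word, working backwards through each word. By (a), none is both active and stalling. By (c) and (11), at each point of $S$ the first polynomial of some word is smaller than $\hat W^L$. This proves the Claim.

*Step 4: Removing all stalling points.* Let $\Sigma_j$ be the set where all iterated derivatives of $\rho$ of orders $1,\dots,j$ along the generators vanish. The polynomial $W$ stalls exactly on $\Sigma_1$. By the rank condition, $\Sigma_\sigma$ contains no nonzero point.

Suppose $W$ is inactive on $\Sigma_{j+1}$. The points of $\Sigma_j$ where it is active form a closed semialgebraic set. At each of them, some derivative $D=Xh$ of order $j+1$ is nonzero, while the order-$j$ derivative $h$ vanishes. Cover this set by finitely many closed sets, according to which $|D|$ is largest, and apply the Claim to each. Descending induction on $j$ gives a family $O_1,\dots,O_l$ that is regular outside a ball.

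*Step 5: Admissibility.* Let $O=\min_iO_i$. The Łojasiewicz bounds give $\|\nabla_gO_i\|+O_i-O\ge\rho^{-b}$, and show that $O$ grows at least like a positive power of $\rho$. Passing to $k$th powers multiplies this regularity margin by at least $O^{k-1}$. For large $k$, regularity outside a ball therefore survives adding any quadratic polynomials to the members.

Subtract from each $O_i^k$ its constant and linear terms, and add $C\rho$ with $C$ large. The resulting family is admissible. ∎

### Proof of Theorem 7

*Gluing.* Let $\mathcal A,\mathcal B$ be admissible families with minima $A,B$, and let $0<c_1<c_2<c_3$ be rational. For large $k$, the Łojasiewicz bounds give

$$(A/c_2)^k<B\ \text{ on }\{0<A\le c_1\},\qquad (A/c_2)^k>B\ \text{ on }\{A\ge c_3\}.$$

Form the admissible family $\{(A_i/c_2)^k:A_i\in\mathcal A\}\cup\mathcal B$. Away from $0$, members coming from $\mathcal A$ are active only where $A<c_3$. Members of $\mathcal B$ are active only where $A>c_1$. Call this *gluing $\mathcal A$ inside $\mathcal B$*.

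*The annulus.* Take $\mathcal A$ from Lemma 8, with $c_3$ so small that $\mathcal A$ is regular on $\{0<A\le c_3\}$. Fix $c_1<c_3$, and $\delta>0$ such that $A\le c_1$ for $\|x\|\le\delta$. Take $\mathcal C$ from Lemma 9, regular for $\|x\|\ge\Delta_0>\delta$.

Consider the functions $F_i$ and their minimum $V$ from the proof of Theorem 5 with $\Omega=\mathbb R^n$. Choose a rational $e>\max_{\|x\|\le\Delta_0}V$, and an integer $\Delta$ such that $V>e$ for $\|x\|\ge\Delta$.

At $x\ne0$, every minimizing plan has $\theta_i>0$, and hence $\partial_{\theta_i}F_i\le0$. By (7), the function $F_i(\cdot,\theta,v)$ does not stall at $x$. By compactness, a sufficiently fine finite set of plans gives a family of positive $C^1$ functions that is regular on $\delta\le\|x\|\le3\Delta$. Its minimum is uniformly close to $V$ there.

Approximate each member in $C^1$ on this annulus by $\|x\|^2(q^2+\epsilon)$, with $q$ a polynomial and $\epsilon>0$ rational. Add $(\|x\|/2\Delta)^{2k}$ with $k$ large. The result is an admissible family $\mathcal B$ that is regular on $\delta\le\|x\|\le\Delta$. Its minimum satisfies $B>e$ for $\|x\|\ge\Delta$. For some rational $e'<e$, it also satisfies $B\le e'$ on $\delta\le\|x\|\le\Delta_0$.

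Glue $\mathcal B$ inside $\mathcal C$, using levels $e'$ and $e$. The result is regular for $\|x\|\ge\delta$. Gluing $\mathcal A$ inside it gives an admissible family that is regular at every $x\ne0$. Admissibility and regularity are sentences of real arithmetic, so enumeration finds such a family.

*The controller.* For this family, regularity says that $\mu>0$ away from $0$. Also $\mu(0)=0$, and every feedback vanishes at $0$. If $V_p\le H$, then

$$f_pV_p=-\|\nabla_gV_p\|^2\le-\mu/2 .$$

This is a certificate with $c=\infty$ and $\Lambda=\mu/2$, so Lemma 2 applies. The domains $\{V_p\le H\}$ are closed, and the guards imply $V_q\le V_p$. All four premises of $\mathrm{MLF}_G$ hold. ∎

## B Counterexamples

*Without the rank condition.* Global asymptotic stability of a homogeneous polynomial field $f$ is undecidable [28]. For such fields it is equivalent to convergence of all solutions to $0$ [6]. Consider the driftless plant

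$$x'=uf(x),\qquad y'=-uy.$$

If $f$ is globally asymptotically stable, $u=1$ makes every state converge to $0$. Conversely, convergence from $(x,1)$ forces $\int_0^tu\to+\infty$, so the forward $f$-orbit of $x$ converges to $0$. It is therefore undecidable whether all states of a driftless polynomial plant can be steered asymptotically to $0$. No algorithm can always output the exact steerable region as a semialgebraic set.

*With drift.* The plant $x'=x+y,\ y'=y+u$, with $|u|\le1$, is locally controllable using two constant pieces. The closure of its steerable set is

$$\Big\{\int_0^\infty(-s,1)\,e^{-s}u(s)\,ds:\ |u|\le1\Big\}.$$

For each $\tau\ge0$, the input $u(s)=\operatorname{sign}(s-\tau)$ maximizes a nonzero linear functional on this set. The boundary therefore contains the arc

$$\big(1-2(1+\tau)e^{-\tau},\ 2e^{-\tau}-1\big),\qquad\tau\ge0,$$

which lies on no algebraic curve. The steerable set is not semialgebraic, so Theorem 6 cannot be extended to give exactly that set.
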